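\documentclass[11pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\gr}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\UU}{\mathcal U}
\newcommand{\MM}{\mathcal M}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\To}{\rightrightarrows}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

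\begin{document}

\title{\textsc{A note on Bauschke's demiclosedness theorem in
Orlicz, mixed-norm\\ and noncommutative spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In 2009, H.H.\ Bauschke showed that the graph of a maximal monotone
operator on a Hilbert space contains the weak limits of those of its
sequences that approach $C\times C^\bot$, where $C$ is a closed
subspace. We prove this theorem, and a uniform form of the
Br\'ezis--Crandall--Pazy lemma, for m-accretive operators on every
uniformly convex and uniformly smooth Banach space whose duality
mapping satisfies a symmetry condition. The result covers mixed-norm
and variable exponent Lebesgue spaces, regular Orlicz spaces, and the
Schatten classes and tracial noncommutative $L^p$ spaces with
$2\leq p<\infty$. Uniform convexity and uniform smoothness alone do not
suffice.
\end{abstract}

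\noindent
In this note, $X$ is a real Banach space that is uniformly convex and
uniformly smooth, $p>1$, and the \emph{duality mapping}
$j\colon X\to X^*$ is the gradient of $\frac1p\|\cdot\|^p$. On bounded
sets, $j$ is uniformly continuous and $\|\cdot\|^p$ is uniformly convex
\cite{Zal}. We give $X\times X$ the $\ell^2$ product norm and put
\[
Q(x,u)=\scal{u}{jx}.
\]
An operator $A\colon X\To X$ is \emph{accretive} if $Q\geq0$ on
$\gr A-\gr A$. Equivalently, $\|x-y\|\leq\|x-y+\lambda(u-v)\|$ for all
$(x,u),(y,v)\in\gr A$ and $\lambda>0$. It is \emph{m-accretive} if,
in addition, each resolvent $J_{\lambda A}=(\Id+\lambda A)^{-1}$ is
defined on all of $X$. In that case $\gr A$ is sequentially closed for
the product of the norm topology and the weak topology; see
\cite[Chapter~3]{Barbu}. On a Hilbert space, m-accretive means maximal
monotone. We write $\weakly$ for weak convergence.

Given $K\colon X\to X^*$ and a base point $d\in X$, set
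\[
\Delta_1^Kh=K(d+h)-K(d-h),\qquad
\Delta_2^Kh=K(d+h)+K(d-h)-2Kd.
\]
The superscript is dropped when $K=j$, and $D(h)=\scal{h}{\Delta_1h}$.
We consider two conditions, each imposed at every base point.
\begin{itemize}
\item[(A1)] There is a constant $C$ such that
$\|\Delta_2h\|\leq C\|\Delta_1h\|$ for all $h$.
\item[(A2)] Every vector $e$ is a sum $e'+e''$, where
$\scal{e'}{\Delta_2h}=o(\|\Delta_1h\|)$ as $h\to0$, and where
$\scal{e''}{\Delta_2h_n}=o\big(D(h_n)/\|h_n\|\big)$ whenever
$0\neq h_n\to0$ and $h_n/\|h_n\|$ converges in norm.
\end{itemize}
Fix a free ultrafilter $\UU$ on $\NN$. The ultrapower $X_\UU$ is again
uniformly convex and uniformly smooth, its dual is $(X^*)_\UU$, and its
duality mapping acts coordinatewise; see \cite{Hein}. We call $X$
\emph{admissible} if (A1) and (A2) hold in $X_\UU$. A Hilbert space is
admissible with $p=2$, because then $\Delta_2=0$. The other spaces
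named in the abstract are treated in Theorems~\ref{t:orlicz}
and~\ref{t:nc}.

\begin{lemma}\label{l:aim}
Let $A\colon X\To X$ be m-accretive. Let
$f\colon X\to\left[0,+\infty\right[$ be differentiable, with $f$
uniformly convex and $\nabla f$ uniformly continuous on bounded sets.
Let $g\colon X\to\RR$ satisfy
\[
(\forall (h,k)\in\gr A)\quad \scal{k}{\nabla f(h)}+g(h)\geq0.
\]
Let $\lambda>0$ and $\eta>0$, and let $B$ be the closed ball of radius
$\lambda\eta$ centered at $J_{\lambda A}0$. Then
\begin{equation}\label{e:aim}
\inf_{h\in B}\Big(\lambda^{-1}\scal{h}{\nabla f(h)}
+\eta\|\nabla f(h)\|-g(h)\Big)\leq0.
\end{equation}
\end{lemma}
\begin{proof}
Assume that the infimum is $2\iota>0$. Set
$b(x,y)=f(x)-f(y)-\scal{x-y}{\nabla f(y)}\geq0$. There is $\tau>0$ such
that
\begin{equation}\label{e:breg}
(\forall x,y\in B)\quad
2\eta\|\nabla f(x)-\nabla f(y)\|\leq\iota+b(x,y)/\tau.
\end{equation}
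Indeed, the left side is bounded, and it is at most $\iota$ when
$\|x-y\|$ is small. For the remaining pairs, $b(x,y)$ is bounded away
from $0$.

Put $h_0=c=J_{\lambda A}0$. Given $h_n\in B$, choose $v_n$ with
$\|v_n\|\leq1$ and $\scal{v_n}{\nabla f(h_n)}=\|\nabla f(h_n)\|$. As
$A$ is m-accretive, there is $(h_{n+1},k_{n+1})\in\gr A$ with
\[
h_n-h_{n+1}=\tau\big(\lambda^{-1}h_{n+1}+k_{n+1}+\eta v_n\big).
\]
Since $(c,-c/\lambda)\in\gr A$, accretivity gives
\[
(1+\tau/\lambda)\|h_{n+1}-c\|\leq\|h_n-c-\tau\eta v_n\|
\leq(1+\tau/\lambda)\lambda\eta,
\]
so $h_{n+1}\in B$. Write $\rho_n=\|\nabla f(h_n)-\nabla f(h_{n+1})\|$.
Then $\scal{v_n}{\nabla f(h_{n+1})}\geq\|\nabla f(h_{n+1})\|-2\rho_n$,
and \eqref{e:breg} yields
\begin{align*}
f(h_n)-f(h_{n+1})
&=b(h_n,h_{n+1})
+\tau\scal{\lambda^{-1}h_{n+1}+k_{n+1}+\eta v_n}{\nabla f(h_{n+1})}\\
&\geq b(h_n,h_{n+1})+\tau(2\iota-2\eta\rho_n)\geq\tau\iota.
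\end{align*}
This holds for every $n$, which contradicts $f\geq0$.
\end{proof}

\begin{lemma}\label{l:segment}
Suppose that \textup{(A1)} and \textup{(A2)} hold in $X$. Let
$A\colon X\To X$ be m-accretive, and let $z_1,z_2\in\gr A$ satisfy
$Q(z_1-z_2)=0$. Then $[z_1,z_2]\subseteq\gr A$.
\end{lemma}
\begin{proof}
Because $Q$ is homogeneous and $\gr A$ is closed, it is enough to treat
the midpoint. After translating the graph, $z_1=-z_2=(d,e)$ with
$\scal{e}{jd}=0$, and we must show that $0\in A0$. If $(h,k)\in\gr A$,
then $\scal{e+k}{j(d+h)}\geq0$ and $\scal{e-k}{j(d-h)}\geq0$. Adding
these inequalities, we obtain
\[
\scal{k}{\Delta_1h}+\scal{e}{\Delta_2h}\geq0.
\]
Thus Lemma~\ref{l:aim} applies to
$f(h)=\frac1p(\|d+h\|^p+\|d-h\|^p)$, whose gradient is $\Delta_1$, and
to $g(h)=\scal{e}{\Delta_2h}$. By uniform convexity, $D$ has a positive
infimum on every closed ball that does not contain $0$.

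Set $w_\lambda=\lambda^{-1}J_{\lambda A}0$. For $\eta=C\|e\|+1$, (A1)
and \eqref{e:aim} give $\inf D(B)\leq0$. Hence $0\in B$, that is,
$\|w_\lambda\|\leq C\|e\|+1$ for all $\lambda>0$. Take
$\lambda_n\downarrow0$ such that $w_{\lambda_n}\weakly w$. Since
$(\lambda_nw_{\lambda_n},-w_{\lambda_n})\in\gr A$, we get $-w\in A0$.
Then $J_{\lambda A}(-\lambda w)=0$, so $\|w_\lambda\|\leq\|w\|$, and
uniform convexity gives $w_{\lambda_n}\to w$.

Assume that $w\neq0$, and write $e=e'+e''$ as in (A2). Let $B_n$ be the
closed ball of radius $\lambda_n/n$ centered at
$\lambda_nw_{\lambda_n}$. After replacing $(\lambda_n)$ by a
sufficiently fast subsequence, we have
$\scal{e'}{\Delta_2h}\leq\frac1n\|\Delta_1h\|$ on $B_n$. For large $n$,
$0\notin B_n$, so \eqref{e:aim} with $\eta=1/n$ provides $h_n\in B_n$
such that
\[
\frac{D(h_n)}{\lambda_n}-\scal{e''}{\Delta_2h_n}
\leq\frac{\inf D(B_n)}{2\lambda_n}.
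\]
Hence $\scal{e''}{\Delta_2h_n}\geq D(h_n)/(2\lambda_n)>0$, while
$h_n/\lambda_n\to w\neq0$. This contradicts (A2). Therefore $w=0$.
\end{proof}

\begin{theorem}\label{t:main}
Suppose that $X$ is admissible, or is the range of a nonexpansive
linear projection on an admissible space. Let $A\colon X\To X$ be
m-accretive, and let $(x_n,u_n)_\nnn$ be a sequence in $\gr A$ with weak
limit $(x,u)$.
\begin{enumerate}
\item For all $\eps>0$ and $\rho>0$ there is $\delta>0$, independent of
$A$, with the following property. If $S\subseteq\gr A$ has diameter at
most $\rho$ and $Q\leq\delta$ on $S-S$, then $\dist(z,\gr A)\leq\eps$
for every $z\in\overline{\conv}\,S$.
\item If $\liminf_n\limsup_k\scal{u_n-u_k}{j(x_n-x_k)}\leq0$, then
$(x,u)\in\gr A$.
\item Let $P$ be a nonexpansive linear projection on $X$. If
$x_n-Px_n\to0$ and $Pu_n\to0$, then
\[
(x,u)\in(\gr A)\cap(\ran P\times\ker P)
\quad\text{and}\quad
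\scal{u_n}{jx_n}\to\scal{u}{jx}=0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Suppose first that $X=\ran\Pi$, where $\Pi$ is a nonexpansive
linear projection on an admissible space. The operator with graph
$\gr A+(\{0\}\times\ker\Pi)$ is m-accretive on the larger space, and
$\Pi\times\Pi$ maps its graph into $\gr A$. Hence we may assume that
$X$ itself is admissible.

Assume that (i) fails for some $\eps$ and $\rho$. Then there are
m-accretive operators $A_n$, sets $S_n\subseteq\gr A_n$ of diameter at
most $\rho$ with $Q\leq1/n$ on $S_n-S_n$, and points $z_n\in\conv S_n$
with $\dist(z_n,\gr A_n)>\eps$. After a translation, $0\in S_n$. The
uniformly convex space $X\times X$ has the convex approximation property
\cite[Theorem~1.1]{Bruck}: there is $N$ such that, for every set $S$ in
the ball of radius $\rho$, each point of $\conv S$ lies within $\eps/2$
of a convex combination of $N$ points of $S$. So we have convex
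combinations of points $s_{i,n}\in S_n$ with
\begin{equation}\label{e:far}
\dist\Big(\sum_{i=1}^N\alpha_{i,n}s_{i,n},\gr A_n\Big)>\eps/2.
\end{equation}
Let $\gr\mathbf A\subseteq X_\UU\times X_\UU$ consist of the classes of
bounded sequences whose $n$th term lies in $\gr A_n$. Then $\mathbf A$
is accretive. It is m-accretive because the resolvents of the $A_n$ are
nonexpansive and fix $0$. The classes $s_i$ of $(s_{i,n})_\nnn$ lie in
$\gr\mathbf A$, and $Q(s_i-s_l)=0$ for all $i$ and $l$.

We show by induction on the number of nonzero weights that every convex
combination of $s_1,\ldots,s_N$ lies in $\gr\mathbf A$. Suppose that
$s_i$ and $s_l$ both have nonzero weight. Giving their joint weight to
$s_i$, or to $s_l$, produces two points of $\gr\mathbf A$ by the
induction hypothesis. They differ by a multiple of $s_i-s_l$, and the
original point lies between them. Lemma~\ref{l:segment}, applied in
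$X_\UU$, completes the induction. In particular,
$\sum_i(\lim_\UU\alpha_{i,n})s_i\in\gr\mathbf A$, which contradicts
\eqref{e:far}.

(ii): Put $z_n=(x_n,u_n)$. Choose $n_1<n_2<\cdots$ inductively such that
$\limsup_kQ(z_{n_l}-z_k)<1/l$ and $Q(z_{n_i}-z_{n_l})<1/i$ for $i<l$.
For every $i$, the point $(x,u)$ lies in the closed convex hull of
$\{z_{n_l}\mid l\geq i\}$. Hence $\dist((x,u),\gr A)=0$ by (i).

(iii): Let $L=\ran P\times\ker P$. If $(c,v)\in L$, then
$\|c\|\leq\|c+tv\|$ for all $t\in\RR$, so $Q(c,v)=0$. By assumption,
$z_n$ differs from $(Px_n,u_n-Pu_n)\in L$ by a null sequence. Since $L$
is a closed subspace, $(x,u)\in L$. Since $Q$ is uniformly continuous on
bounded sets, $Q(z_n)\to0$ and $Q(z_n-z_k)\to0$ as $n,k\to\infty$. Now
apply (ii).
\end{proof}

\begin{corollary}\label{c:main}
Let $X$ be as in Theorem~\ref{t:main}, and let $A_1,\ldots,A_m$ be
m-accretive on $X$. Let $(x_{i,n},y_{i,n})\in\gr A_i$ satisfy, for all
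$i$ and $l$,
\[
(x_{i,n},y_{i,n})\weakly(z_i,w_i),\qquad
\sum_{i=1}^my_{i,n}\to0,\qquad x_{i,n}-x_{l,n}\to0.
\]
Then the $z_i$ coincide, $\sum_iw_i=0$, and $w_i\in A_iz_i$ for
every $i$.
\end{corollary}
\begin{proof}
The first two assertions follow by taking weak limits. By uniform
continuity of $j$ on bounded sets, as $n,k\to\infty$,
\[
\sum_i\scal{y_{i,n}-y_{i,k}}{j(x_{i,n}-x_{i,k})}
=\Big\langle\sum_i(y_{i,n}-y_{i,k}),j(x_{1,n}-x_{1,k})\Big\rangle+o(1)
\to0.
\]
Each term on the left is nonnegative and therefore tends to $0$. Apply
Theorem~\ref{t:main}(ii).
\end{proof}

We turn to function spaces, and take $p=2$ until the end of the proof
of Theorem~\ref{t:orlicz}. Call $K\colon X\to X^*$ \emph{balanced} if
there are numbers $\eps_m\to0$ such that, at every base point $d$,
\begin{equation}\label{e:bal}
\frac1m\sum_{i=1}^m\frac{|\scal{e}{\Delta_2^Kh_i}|}{t_i}\leq\eps_m\|e\|
\end{equation}
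whenever $e,h_1,\ldots,h_m\in X$ and the positive numbers $t_i$ satisfy
$t_{i+1}\leq t_i/2$ and $\|\Delta_1^Kh_i\|\leq t_i$. The case $m=1$ says
that $\|\Delta_2^Kh\|\leq\eps_1\|\Delta_1^Kh\|$. A uniformly convex and
uniformly smooth space is \emph{balanced} if its duality mapping is.

Let $\kappa\geq1$. A \emph{$\kappa$-gauge} is a positive $C^2$ function
$\phi$ on $\left]0,+\infty\right[$, extended by $\phi(0)=0$, such that
\[
\kappa^{-1}\phi(t)\leq t\phi'(t)\leq\kappa\phi(t)
\quad\text{and}\quad t^2|\phi''(t)|\leq\kappa\phi(t).
\]
With $\Phi(t)=\int_0^t\phi$, it satisfies, for $s\geq1$,
\begin{equation}\label{e:growth}
s^{1/\kappa}\phi(t)\leq\phi(st)\leq s^\kappa\phi(t)
\quad\text{and}\quad
\Phi(t)\leq t\phi(t)\leq(1+\kappa)\Phi(t).
\end{equation}

\begin{lemma}\label{l:compare}
Let $\phi$ be a $\kappa$-gauge with $\phi(1)=1$. Set
$Gx=\phi(\|x\|)jx/\|x\|$ and $G0=0$. Let $\|d\|=1$, and write
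$N=\|\Delta_1^Gh\|$.
\begin{enumerate}
\item As $N\to0$, we have $h\to0$ and $\Delta_1h=O(N)$, uniformly in
$d$ and $\phi$.
\item Let $K$ be balanced, let $T$ be a bounded linear operator on
$X^*$, and suppose that
\begin{equation}\label{e:compare}
\Delta_1^Kh=O(N)\quad\text{and}\quad
\Delta_2^Gh=T\Delta_2^Kh+o(N)\qquad\text{as $N\to0$.}
\end{equation}
Then $G$ satisfies \eqref{e:bal} at $d$, with a null sequence that
depends only on $X$, $\kappa$, the numbers $\eps_m$ of $K$, a bound for
$\|T\|$, and the rates in \eqref{e:compare}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $R\geq R'$ be the numbers $\|d\pm h\|$. Then $R\geq1$ and
$\phi(R)-\phi(R')\leq N$, so $R'/R=1-O(N)$ by \eqref{e:growth}. The
norming functionals of $d+h$ and $d-h$ differ by at most
$2N/\phi(R)\leq2N$. By uniform convexity, $\|h\|=o(R)$. As
$R\leq1+\|h\|$, we get $h\to0$. Moreover,
$\|\Delta_1h\|\leq2RN+R-R'=O(N)$.

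(ii): As $\|h\|\to\infty$, we have $G(h\pm d)=Gh+o(\phi(\|h\|))$
uniformly. Since $G$ is odd, $N\sim2\phi(\|h\|)$ and
$\Delta_2^Gh=o(N)$ in this limit. Hence for each $\theta>0$ there is
$C_\theta$ such that $\|\Delta_2^Gh\|\leq\theta N+C_\theta$ for all $h$.
Choose $t_*>0$ such that, for $N\leq t_*$, we have
$\|\Delta_1^Kh\|\leq CN$ and the remainder in \eqref{e:compare} has norm
at most $\theta N$.

Consider the left side of \eqref{e:bal} for $G$, with $\|e\|=1$. The
indices with $t_i>t_*$ contribute at most $\theta+2C_\theta/(mt_*)$.
Replace the corresponding $h_i$ by $0$, and apply \eqref{e:bal} for $K$
to $T^*e$ and the numbers $Ct_i$. This shows that the other indices
contribute at most $\theta+C\|T\|\eps_m$. Since $\theta$ is arbitrary,
(ii) follows.
\end{proof}

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. Let
$\phi(\omega,\cdot)$ be $\kappa$-gauges that depend measurably on
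$\omega$, with $\kappa$ fixed. For a Banach space $(E,|\cdot|)$, the
space $L^\Phi(\mu;E)$ consists of the strongly measurable
$x\colon\Omega\to E$ with finite Luxemburg norm
\[
\|x\|=\inf\Big\{s>0\;\Big|\;
\int\Phi\big(\omega,|x(\omega)|/s\big)\,d\mu\leq1\Big\}.
\]

\begin{theorem}\label{t:orlicz}
Hilbert spaces are balanced, and balanced spaces are admissible. If $E$
is balanced, then so is $L^\Phi(\mu;E)$. In particular,
Theorem~\ref{t:main} and Corollary~\ref{c:main} hold in
\begin{enumerate}
\item the mixed-norm spaces $L^{p_1}(L^{p_2}(\cdots L^{p_k}))$, where
$1<p_i<\infty$;
\item the variable exponent spaces $L^{p(\cdot)}$, where
$1<\inf p(\cdot)\leq\sup p(\cdot)<\infty$;
\item the Orlicz and Musielak--Orlicz spaces given by $\kappa$-gauges,
for instance by $\Phi(t)=t^r\log(\mathrm e+t)$ or
$\Phi(\omega,t)=t^r+a(\omega)t^s$, where $r,s>1$ and $a\geq0$.
\end{enumerate}
\end{theorem}
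\begin{proof}
In a Hilbert space, $\Delta_2=0$. If $X$ is balanced, then
\eqref{e:bal} holds in $X_\UU$ with $2\eps_m$ in place of $\eps_m$. The
case $m=1$ gives (A1). Suppose that
$|\scal{e}{\Delta_2h_i}|>\eta\|\Delta_1h_i\|$ for some $\eta>0$ and some
sequence $h_i\to0$. Along a subsequence, the numbers
$t_i=\|\Delta_1h_i\|>0$ satisfy $t_{i+1}\leq t_i/2$, and \eqref{e:bal}
fails for large $m$. Thus (A2) holds with $e''=0$.

Now let $E$ be balanced, with duality mapping $j_E$, and let
$X=L^\Phi(\mu;E)$. We suppress $\omega$. The scalar space $L^\Phi(\mu)$
is uniformly convex, because $\Phi$ is uniformly convex and doubling
\cite[Section~2.4]{DHHR}. A K\"othe--Bochner space built from two
uniformly convex spaces is uniformly convex, so $X$ is uniformly convex.
Also, the norm in $X^*$ of a strongly measurable $y\colon\Omega\to E^*$
is the norm of $|y|$ in $L^\Phi(\mu)^*$. See \cite{Lin} for these two
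facts. Define, pointwise and with value $0$ where $x=0$,
\[
Kx=\phi(|x|)\,j_Ex/|x|\quad\text{and}\quad Rx=\phi'(|x|)\,j_Ex.
\]

\emph{Step 1: $K$ and $R$ are uniformly continuous from bounded subsets
of $X$ to $X^*$.} For each $\theta>0$ there is $C_\theta$ such that,
pointwise,
\[
|Kx-Ky|+|Rx-Ry|\leq\theta\phi(|x|)+C_\theta\phi(|x-y|).
\]
To see this, distinguish whether or not $|x-y|$ is a small multiple of
$|x|$. By \eqref{e:growth},
$s\phi(t)\leq(1+\kappa)(\Phi(s)+\Phi(t))$. Hence the dual norm of
$\phi(|x|)$ is at most
$2(1+\kappa)\max\{\|x\|^\kappa,\|x\|^{1/\kappa}\}$, and the claim
follows.

If $\|a\|=1$, then $\int\Phi(|a|)=1$, and $Ka$ is a subgradient of
$x\mapsto\int\Phi(|x|)$ at $a$. So $Ka$ attains its norm at $a$. By
Step~1, $X$ is therefore uniformly smooth, and
\begin{equation}\label{e:jK}
ja=Ka/\|Ka\|,\qquad \|Ka\|=\int|a|\phi(|a|)\in[1,1+\kappa].
\end{equation}

\emph{Step 2: the maps $G\colon v\mapsto\phi(|v|)j_Ev/|v|$ on $E$ are
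balanced, with numbers $\eps_m$ independent of $\omega$.} At $d=0$ we
have $\Delta_2^G=0$. Otherwise, rescale and replace $\phi(t)$ by
$\phi(|d|t)/\phi(|d|)$, so that $|d|=1=\phi(1)$. Let
$N=|\Delta_1^Gh|\to0$. By Lemma~\ref{l:compare}(i), and because $E$ is
balanced, $j_E(d\pm h)-j_Ed=O(N)$. Now $G=\Theta\circ j_E$, where
$\Theta y=\phi(|y|)y/|y|$. As $E^*$ is uniformly smooth, $\Theta$ is
Fr\'echet differentiable on the unit sphere, with a bounded derivative
and with a remainder that is uniform in the point and in $\phi$. So
\eqref{e:compare} holds with $j_E$ in place of $K$ and with
$T=\Theta'(j_Ed)$. Apply Lemma~\ref{l:compare}(ii).

\emph{Step 3: $K$ is balanced on $X$.} Take $e,h_i,t_i$ as in
\eqref{e:bal}, with $\|e\|=1$. Put $g=|je|$, so that $\int|e|g=1$. For
$L>1$, let $B_i=\{|\Delta_1^Kh_i|>Lt_ig\}$. Then
$\int_{B_i}|e|g\leq1/L$, whence $\|e-e1_{B_i}\|\geq1-1/L$. The vector
$e-e1_{B_i}$ is the midpoint of the unit vectors $e$ and $e-2e1_{B_i}$.
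By uniform convexity, $\|e1_{B_i}\|\leq\gamma(L)$, where $\gamma$
depends only on $X$ and $\gamma(L)\to0$ as $L\to\infty$. Step~2 with
$m=1$ gives
\[
\int_{B_i}|e|\,|\Delta_2^Kh_i|\leq\eps_1\gamma(L)t_i.
\]
Next, apply Step~2 at each point to the vectors
$h_i1_{\Omega\smallsetminus B_i}$ and the numbers $Lt_ig$. This gives,
pointwise,
\[
\frac1m\sum_{i=1}^m
\frac{|\scal{e}{\Delta_2^Kh_i}|}{t_i}\,1_{\Omega\smallsetminus B_i}
\leq\eps_mL|e|g.
\]
(Where $g=0$, the left side vanishes by the case $m=1$.) Hence
\eqref{e:bal} holds for $K$ with the null sequence
$\inf_{L>1}(\eps_1\gamma(L)+\eps_mL)$.

\emph{Step 4: $j$ is balanced.} By oddness and homogeneity, we may
assume that $\|d\|=1$. Lemma~\ref{l:compare}, used with the gauge
$t\mapsto t$, reduces the claim to \eqref{e:compare} with $G=j$. Let
$N=\|\Delta_1h\|\to0$, so that $h\to0$. All estimates below are uniform
in $d$. Set $n_\pm=\|d\pm h\|$ and $a_\pm=(d\pm h)/n_\pm$. We have
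$|n_+-n_-|\leq N$ and, by convexity,
$2\leq n_++n_-\leq1+(n_+^2+n_-^2)/2\leq2+D(h)$. Thus
\begin{equation}\label{e:n}
n_\pm-1=O(N),\qquad n_++n_--2=o(N),\qquad ja_+-ja_-=O(N).
\end{equation}

We claim that $Ka_+-Ka_-=O(N)$. By symmetry, assume that
$\|Ka_-\|=(1+\tau)\|Ka_+\|$, where $0\leq\tau\leq\kappa$. By
\eqref{e:jK} and \eqref{e:n}, $(1+\tau)Ka_+-Ka_-=O(N)$, so it suffices
to show that $\tau=O(N)$. Put $f_\pm=\phi(|a_\pm|)$ and
$\Psi=\Phi\circ\phi^{-1}$. Then $\int\Psi(f_\pm)=1$ and
$t/\kappa\leq\Psi'(\phi(t))\leq\kappa t$. Using \eqref{e:growth}, we
obtain
\begin{align*}
\frac\tau\kappa
&\leq\int\big(\Psi((1+\tau)f_+)-\Psi(f_+)\big)
=\int\big(\Psi((1+\tau)f_+)-\Psi(f_-)\big)\\
&\leq\kappa(1+\tau)^\kappa\int|a_+|\,|(1+\tau)f_+-f_-|=O(N),
\end{align*}
which proves the claim.

Taylor's formula gives $K(d\pm h)=Ka_\pm+(n_\pm-1)Ra_\pm+O(N^2)$. By
Step~1, \eqref{e:n} and the claim,
\[
\Delta_1^Kh=O(N)\quad\text{and}\quad
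\Delta_2^Kh=Ka_++Ka_--2Kd+o(N).
\]
Step~3 gives $\Delta_2^Kh=O(N)$, and hence $Ka_\pm-Kd=O(N)$. Let $T$ be
the derivative of $y\mapsto y/\|y\|$ at $Kd$. As $X^*$ is uniformly
smooth, \eqref{e:jK} yields $ja_\pm=jd+T(Ka_\pm-Kd)+o(N)$. Using
\eqref{e:n} once more, we conclude that
\[
\Delta_2h=n_+ja_++n_-ja_--2jd=T\Delta_2^Kh+o(N).
\]
Thus $X$ is balanced. The listed spaces arise from $E=\RR$ by applying
this result finitely many times.
\end{proof}

Next, let $\MM$ be a von Neumann algebra with a normal semifinite
faithful trace $\tau$. We refer to \cite{PX} for the spaces
$L^s(\MM,\tau)$, which are uniformly convex and uniformly smooth for
$1<s<\infty$, and for Haagerup's $L^s$ spaces. Let $p>2$. For
self-adjoint $a,b\in L^p(\MM,\tau)$ and $0<r<p$, put
\[
a^{[r]}=\operatorname{sgn}(a)|a|^r\quad\text{and}\quad
\delta_r(a,b)=\|a^{[r]}-b^{[r]}\|_{p/r}^{1/r}.
\]
The constants implied by $\lesssim$ and $\approx$ depend only on the
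exponents.

\begin{lemma}\label{l:powers}
With $\delta_r=\delta_r(a,b)$, the following hold.
\begin{enumerate}
\item $\delta_r\lesssim\delta_s$ and
$\||a|^r-|b|^r\|_{p/r}\lesssim\delta_r^r$ for $0<r\leq s<p$.
\item $\delta_r^r\approx\||a|^{r-1}(a-b)\|_{p/r}
+\||b|^{r-1}(a-b)\|_{p/r}$ for $1<r<p$.
\item $\delta_r^r\lesssim\delta_1^{1-\theta}\delta_{p/2}^{\theta p/2}$
for $0<\theta<1$ and $r=1-\theta+\theta p/2$.
\item $\delta_{p/2}^p\lesssim\tau\big((a-b)(a^{[p-1]}-b^{[p-1]})\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) restates two known inequalities for self-adjoint $x,y\in L^t$,
where $1<t<\infty$ and $0<\theta<1$. They are
$\|x^{[\theta]}-y^{[\theta]}\|_{t/\theta}\lesssim\|x-y\|_t^\theta$
\cite{Ricard} and $\||x|-|y|\|_t\lesssim\|x-y\|_t$ \cite{DDPS}. For the
rest, we may assume by density that $a=\sum\lambda_iP_i$ and
$b=\sum\mu_lQ_l$ are finite spectral decompositions.

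(ii): Write $T_\psi z=\sum\psi(\lambda_i,\mu_l)P_izQ_l$, and let
$k(\lambda,\mu)$ be the divided difference of $t\mapsto t^{[r]}$. Put
$\psi_1=k/(|\lambda|^{r-1}+|\mu|^{r-1})$ and $\psi_2=|\lambda|^{r-1}/k$,
with value $0$ at the origin. Then
\begin{align*}
a^{[r]}-b^{[r]}&=T_{\psi_1}\big(|a|^{r-1}(a-b)+(a-b)|b|^{r-1}\big),\\
|a|^{r-1}(a-b)&=T_{\psi_2}\big(a^{[r]}-b^{[r]}\big).
\end{align*}
By symmetry and by taking adjoints, it suffices to bound $T_{\psi_1}$
and $T_{\psi_2}$ on $L^{p/r}$. Both symbols are constant on each open
half-axis. On each open quadrant they have the form
$g(\log|\lambda/\mu|)$, where $g$ is smooth and $g'$ decays
exponentially at $\pm\infty$. On each half-line, $g$ is thus a constant
plus the restriction of a function in $W^{1,2}(\RR)$, and such a
function has an integrable Fourier transform. So each multiplier is a
sum of boundedly many products of the following maps: multiplications by
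spectral projections; integrals of the contractions
$z\mapsto|a|^{\mathrm it}z|b|^{-\mathrm it}$ against fixed finite
measures; and the triangular truncation to $|\lambda|>|\mu|$ or its
complement. Triangular truncations are uniformly bounded on $L^t$ for
$1<t<\infty$ \cite{DDPS}. We apply this to the spectral projections of
$|a|\oplus|b|$ in $M_2(\MM)$, and obtain (ii).

(iii): Complex interpolation, applied to
$\zeta\mapsto|a|^{\zeta(p/2-1)}(a-b)$, gives
\[
\||a|^{r-1}(a-b)\|_{p/r}
\leq\|a-b\|_p^{1-\theta}\,\||a|^{p/2-1}(a-b)\|_2^\theta.
\]
The same holds with $|b|$ in place of $|a|$. Now use (ii) for $r$ and
for $p/2$.

(iv): The Cauchy--Schwarz inequality gives
$(\lambda^{[p/2]}-\mu^{[p/2]})^2\lesssim
(\lambda-\mu)(\lambda^{[p-1]}-\mu^{[p-1]})$ for real $\lambda,\mu$.
Multiply by $\tau(P_iQ_l)\geq0$ and sum over
$(\lambda_i,\mu_l)\neq(0,0)$.
\end{proof}

\begin{theorem}\label{t:nc}
Let $2\leq p<\infty$. Then the self-adjoint part of $L^p(\MM,\tau)$ is
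admissible. Theorem~\ref{t:main} and Corollary~\ref{c:main} hold in
$L^p(\MM,\tau)$, viewed as a real space, and in particular in the
Schatten class $S_p$.
\end{theorem}
\begin{proof}
The map
$x\mapsto2^{-1/p}\big(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\big)$
is a real-linear isometry into the self-adjoint part of $L^p(M_2(\MM))$.
Its range is that of the nonexpansive projection $z\mapsto(z-UzU)/2$,
where $U=1\oplus(-1)$. So only the first assertion needs proof, and we
may assume that $p>2$. Let $q=p/(p-1)$.

By Raynaud's theorem \cite{Ray}, there is a von Neumann algebra
$\mathcal N$ such that, for all $1\leq s<\infty$, the ultrapower
$L^s(\MM,\tau)_\UU$ is isometric to the Haagerup space
$L^s(\mathcal N)$. These identifications respect adjoints, positivity,
products, powers of positive elements, and the functional $\tr$ on $L^1$.
Hence Lemma~\ref{l:powers} holds in $L^p(\mathcal N)$, with $\tr$ in
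place of $\tau$. We work in the self-adjoint part of this space, where
$jx=x^{[p-1]}$ and $\scal{x}{y}=\tr(xy)$. Fix $d$, and write $a=d+h$ and
$b=d-h$.

\emph{Step 1: condition \textup{(A1)}.} Put $\sigma=\delta_{p-1}(a,b)$,
so that $\|\Delta_1h\|=\sigma^{p-1}$. We claim that
$\delta_r(a,d)\lesssim\sigma$ for $0<r\leq p-1$. For $r\leq1$,
Lemma~\ref{l:powers}(i) gives
$\delta_r(a,d)\lesssim\|h\|\lesssim\sigma$. Let $r>1$, and assume the
claim for $r-1$. By Lemma~\ref{l:powers}(i) and (ii), we have
$\||a|^{r-1}h\|_{p/r}\lesssim\delta_r(a,b)^r\lesssim\sigma^r$, and then
\[
\||d|^{r-1}h\|_{p/r}\leq\||a|^{r-1}h\|_{p/r}
+\||d|^{r-1}-|a|^{r-1}\|_{p/(r-1)}\|h\|_p\lesssim\sigma^r.
\]
Lemma~\ref{l:powers}(ii) now gives the claim for $r$. Finitely many such
steps reach $r=p-1$. Since $\Delta_2h=2(ja-jd)-\Delta_1h$, (A1) follows.

Let $P\in\mathcal N$ be the projection onto the kernel of $d$. Given
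$e$, set $e''=PeP$ and $e'=e-e''$.

\emph{Step 2: the part $e'$.} Let $0\neq h_n\to0$ and
$\Delta_2h_n/\|\Delta_1h_n\|\weakly y$. By (A1) and reflexivity, it
suffices to show that $\scal{e'}{y}=0$. Set
\[
W(h)=|a|^p+|b|^p-2|d|^p=d\,\Delta_2h+h\,\Delta_1h.
\]
Then $W(h_n)/\|\Delta_1h_n\|\weakly dy$ in $L^1(\mathcal N)$. Hence $dy$
is self-adjoint, so $y$ and $dy$ commute with $d$. Commuting
self-adjoint measurable operators have commuting resolvents. Therefore
the support projection $x\in\mathcal N$ of the negative part of $dy$
commutes with $d$.

The operator Jensen inequality \cite{Hansen}, which extends to
measurable operators by truncation, gives $xa^2x\leq(x|a|^px)^{2/p}$.
Hence $\|xax\|_p^p\leq\|xa^2x\|_{p/2}^{p/2}\leq\tr(x|a|^p)$, and likewise
for $b$. By convexity,
\[
\tr(xW(h))\geq\|xax\|_p^p+\|xbx\|_p^p-2\|xdx\|_p^p\geq0.
\]
Thus $\tr(xdy)\geq0$, which means that $dy\geq0$. On the other hand,
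$\tr W(h)\leq pD(h)\leq p\|h\|\,\|\Delta_1h\|$, so $\tr(dy)\leq0$. We
conclude that $dy=0$. Hence $y=PyP$ and $\scal{e'}{y}=0$.

\emph{Step 3: the part $e''$.} Let $h$ run through a sequence with
$t=\|h\|\to0$ and $h/t\to w$. It suffices to show that
$\|P(\Delta_2h)P\|_q=o(D(h)/t)$. Put $s=D(h)^{1/p}$ and $r=(p-1)/2$.
Since $D(h)=\scal{a-d}{ja-jd}+\scal{b-d}{jb-jd}$,
Lemma~\ref{l:powers}(iv) gives
$\delta_{p/2}(a,d)+\delta_{p/2}(b,d)\lesssim s$. In particular,
$t\lesssim s$. Moreover,
\begin{equation}\label{e:corner}
P(ja)P=P\big(a^{[r]}-d^{[r]}\big)\big(|a|^r-|d|^r\big)P,
\end{equation}
and likewise for $b$. By Lemma~\ref{l:powers}(i),
\[
\|P(\Delta_2h)P\|_q\lesssim s^{p-1}=(t/s)\,D(h)/t.
\]
This settles the case $t/s\to0$. By passing to subsequences, we may
therefore assume that $s=O(t)$.

Lemma~\ref{l:powers}(ii) then gives $\||d|^{p/2-1}h\|_2=O(t^{p/2})$. As
$p>2$, it follows that $|d|^{p/2-1}w=0$, so $w=PwP$. Put $a_0=d+tw$.
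Because $d$ and $w$ have orthogonal supports, the powers of $a_0$ are
the sums of those of $d$ and $tw$. Thus $\delta_{p/2}(a,a_0)=O(t)$, while
$\delta_1(a,a_0)=o(t)$. Hence $\delta_r(a,a_0)=o(t)$, by
Lemma~\ref{l:powers}(i) if $r\leq1$ and by Lemma~\ref{l:powers}(iii) if
$r>1$. In $L^{2q}(\mathcal N)$ we obtain
\[
a^{[r]}-d^{[r]}=t^rw^{[r]}+o(t^r)\quad\text{and}\quad
|a|^r-|d|^r=t^r|w|^r+o(t^r).
\]
By \eqref{e:corner}, $P(ja)P=t^{p-1}jw+o(t^{p-1})$. In the same way,
$P(jb)P=-t^{p-1}jw+o(t^{p-1})$. So $P(\Delta_2h)P=o(t^{p-1})$. Since
$t^{p-1}\lesssim D(h)/t$, the proof is complete.
\end{proof}

\begin{example}\label{ex:fail}
Theorem~\ref{t:main}(iii) can fail in a uniformly convex and uniformly
smooth space that satisfies (A1). On $\RR^2$, let $F(0,0)=0$ and
\[
F(s,y)=\frac{s^2+y^2}{2}+\eps\,\frac{sy|sy|}{s^2+y^2}.
\]
The last fraction is even, is homogeneous of degree $2$, and has a
Lipschitz gradient. Fix $\eps\in\left]0,1/6\right]$ so small that $F$ is
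strongly convex. Then $\|x\|^2=2\int_0^1F(x)$ defines a uniformly convex
and uniformly smooth norm on $X=L^2([0,1];\RR^2)$. For $p=2$, its duality
mapping is Lipschitz and strongly monotone, so (A1) holds.

Let $A$ act pointwise by $(s,y)\mapsto(-y,s+\eps|s|+y)$. If two arguments
differ by $(s,y)$, then their values differ by $v=(-y,s+\eps\theta s+y)$
for some $\theta\in[-1,1]$. For $s^2+y^2=1$ and $m=|sy|$, we have
$\nabla F(s,y)=(s+2\eps my^3,y+2\eps ms^3)$, and so
\begin{align*}
\scal{v}{\nabla F(s,y)}
&=y^2+\eps\theta sy+2\eps m(1-2y^2+\eps\theta s^4+ys^3)\\
&\geq(1-6\eps)y^2+\eps(1-2\eps)m\geq0.
\end{align*}
Thus $A$ is accretive. Being Lipschitz, it is m-accretive. The pointwise
projection $P\colon(s,y)\mapsto(s,0)$ is nonexpansive, since
$\partial_yF(s,0)=0$. Let $r_n$ be the Rademacher functions, and put
$x_n=(r_n,0)$ and $u_n=Ax_n=(0,r_n+\eps)$. Then $Px_n=x_n\weakly0$ and
$Pu_n=0$, but $u_n\weakly(0,\eps)\neq A0$.
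\end{example}

\begin{remark}
In a Hilbert space, Theorem~\ref{t:main}(iii) and Corollary~\ref{c:main}
are \cite[Theorem~2 and Corollary~3]{B09}, which were devised for the
splitting methods of \cite{ES}. As in \cite{B09}, nothing is assumed
about $A_1+\cdots+A_m$. In the same setting, Theorem~\ref{t:main}(ii)
contains the lemma of Br\'ezis, Crandall and Pazy \cite{BCP}, whose
hypothesis is $\limsup\scal{x_n}{u_n}\leq\scal{x}{u}$.

Later work treats affine subspaces \cite{B13} and cocoercive or conically
averaged mappings \cite{Bartz}, always in Hilbert space. Svaiter
\cite{Svaiter} obtained the corollary for monotone operators from a
Banach space to its dual. These proofs pass to weak limits in a bilinear
pairing. That step is not available for accretive operators, since $j$ is
nonlinear and in general not weakly sequentially continuous. For
accretive operators, the closest result is Browder's demiclosedness
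principle \cite{Browder}. It gives the case $P=\Id$ of
Theorem~\ref{t:main}(iii) in every uniformly convex space.
Example~\ref{ex:fail} shows that general projections require more of the
norm.
\end{remark}

\begin{remark}
Several devices above are borrowed. The use of the convex approximation
property follows Bruck \cite{Bruck}. The choice of $v_n$ in
Lemma~\ref{l:aim} is modeled on extremal aiming in differential games
\cite{KS}. On the real line, the quotient of $\Delta_2$ by $\Delta_1$
underlies the notions of quasisymmetric and symmetric homeomorphism; see
\cite{GS}. The multiplier argument in Lemma~\ref{l:powers}(ii) follows
the method of Potapov and Sukochev \cite{PS}.

We have shown only that admissibility is sufficient. We do not know
whether the conclusions of Theorem~\ref{t:main} hold in $S_p$ for
$1<p<2$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{Barbu} V.\ Barbu, \emph{Nonlinear Differential Equations of
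Monotone Types in Banach Spaces}, Springer, 2010.

\bibitem{Bartz} S.\ Bartz, R.\ Campoy, and H.M.\ Phan, Demiclosedness
principles for generalized nonexpansive mappings, arXiv:2004.13778, 2020.

\bibitem{B09} H.H.\ Bauschke, A note on the paper by Eckstein and Svaiter
on ``General projective splitting methods for sums of maximal monotone
operators'', \emph{SIAM J.\ Control Optim.}\ 48 (2009), 2513--2515.

\bibitem{B13} H.H.\ Bauschke, New demiclosedness principles for (firmly)
nonexpansive operators, in \emph{Computational and Analytical
Mathematics}, Springer, 2013; arXiv:1103.0991.

\bibitem{BCP} H.\ Br\'ezis, M.G.\ Crandall, and A.\ Pazy, Perturbations
of nonlinear maximal monotone sets in Banach space, \emph{Comm.\ Pure
Appl.\ Math.}\ 23 (1970), 123--144.

\bibitem{Browder} F.E.\ Browder, Semicontractive and semiaccretive
nonlinear mappings in Banach spaces, \emph{Bull.\ Amer.\ Math.\ Soc.}\ 74
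(1968), 660--665.

\bibitem{Bruck} R.E.\ Bruck, On the convex approximation property and the
asymptotic behavior of nonlinear contractions in Banach spaces,
\emph{Israel J.\ Math.}\ 38 (1981), 304--314.

\bibitem{DHHR} L.\ Diening, P.\ Harjulehto, P.\ H\"ast\"o, and
M.\ R\r{u}\v{z}i\v{c}ka, \emph{Lebesgue and Sobolev Spaces with Variable
Exponents}, Springer, 2011.

\bibitem{DDPS} P.G.\ Dodds, T.K.\ Dodds, B.\ de Pagter, and
F.A.\ Sukochev, Lipschitz continuity of the absolute value and Riesz
projections in symmetric operator spaces, \emph{J.\ Funct.\ Anal.}\ 148
(1997), 28--69.

\bibitem{ES} J.\ Eckstein and B.F.\ Svaiter, General projective splitting
methods for sums of maximal monotone operators, \emph{SIAM J.\ Control
Optim.}\ 48 (2009), 787--811.

\bibitem{GS} F.P.\ Gardiner and D.P.\ Sullivan, Symmetric structures on a
closed curve, \emph{Amer.\ J.\ Math.}\ 114 (1992), 683--736.

\bibitem{Hansen} F.\ Hansen, An operator inequality,
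\emph{Math.\ Ann.}\ 246 (1980), 249--250.

\bibitem{Hein} S.\ Heinrich, Ultraproducts in Banach space theory,
\emph{J.\ Reine Angew.\ Math.}\ 313 (1980), 72--104.

\bibitem{KS} N.N.\ Krasovskii and A.I.\ Subbotin, \emph{Game-Theoretical
Control Problems}, Springer, 1988.

\bibitem{Lin} P.-K.\ Lin, \emph{K\"othe--Bochner Function Spaces},
Birkh\"auser, 2004.

\bibitem{PX} G.\ Pisier and Q.\ Xu, Non-commutative $L^p$-spaces, in
\emph{Handbook of the Geometry of Banach Spaces}, vol.~2, North-Holland,
2003, 1459--1517.

\bibitem{PS} D.\ Potapov and F.\ Sukochev, Operator-Lipschitz functions
in Schatten--von Neumann classes, \emph{Acta Math.}\ 207 (2011),
375--389.

\bibitem{Ray} Y.\ Raynaud, On ultrapowers of non commutative $L_p$
spaces, \emph{J.\ Operator Theory} 48 (2002), 41--68.

\bibitem{Ricard} \'E.\ Ricard, H\"older estimates for the noncommutative
Mazur maps, \emph{Arch.\ Math.}\ 104 (2015), 37--45.

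\bibitem{Svaiter} B.F.\ Svaiter, On weak convergence of the
Douglas--Rachford method, \emph{SIAM J.\ Control Optim.}\ 49 (2011),
280--287.

\bibitem{Zal} C.\ Z\u{a}linescu, \emph{Convex Analysis in General Vector
Spaces}, World Scientific, 2002.

\end{thebibliography}

\end{document}
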